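# Training Without Refreshing: The Cost of Selective Tracking in Federated Adaptive Gradient Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated Adaptive Gradient Correction (FA-GC) trains $S$ of $n$ clients per round and saves communication by letting only $\widetilde S\le S$ of them refresh their gradient trackers. With gradient normalization or Muon it converges at rate $O(T^{-1/4})$, but the dependence on these client counts was left open. We determine it up to universal constants. Under the best constant step sizes and momentum, the worst-case rate is that of linear speedup with
$$S_{\rm eff}=\frac{\widetilde S}{1+n(1-\widetilde S/S)}$$
clients. Refreshing half of the training clients therefore multiplies the round complexity by order $n$ and removes all speedup. Training only the refreshing clients is faster by the same order. The lower bound covers every tuning and every number of local steps, and it is sharp in the matrix rank. When a constant fraction of refreshes is skipped, it holds even for identical clients in two dimensions with independent, identically distributed additive noise.

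## I. Introduction

A main reason to train on many clients is linear speedup: $S$ clients should average out gradient noise $S$ times faster than one. Normalized updates, including Muon [3], put this benefit at risk. Each client applies a nonlinear map to its own momentum before the server averages anything, so noise can turn into bias.

Chen et al. [1] proposed FA-GC, which adds a SCAFFOLD correction [2] to each gradient before it enters a persistent client momentum. The correction uses stored gradients, called trackers. Under *selective tracking*, only some training clients upload a new tracker. Their $O(T^{-1/4})$ guarantee for normalization and Muon holds the participation fractions and the number of local steps fixed.

This leaves two questions:

1. *How much speedup from more clients could any analysis of FA-GC establish?*
2. *What does a skipped refresh cost once the algorithm has been retuned?*

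**Key Challenges.** Oracle lower bounds cannot answer the second question, because the number of sampled gradients does not depend on $\widetilde S$. A counterexample for one momentum coefficient is also insufficient, since a longer memory makes any noise floor smaller. One must show that long memory costs time for all local and server step sizes, although clients update their momenta and trackers at different random times.

**Our Approach and Contributions.** We separate the momentum noise that the trackers cancel from the noise that stays with one client.

- We prove matching upper and lower bounds of order $(rL\Delta\sigma^2/(S_{\rm eff}KT))^{1/4}$ for optimally tuned FA-GC (Theorem V.3). Here $r$ is the matrix rank and $K$ is the number of local steps. The constants are universal over all $n,S,\widetilde S,K,r$.
- We show that heterogeneity is not the cause. Identical clients with i.i.d. additive noise give the same lower bound up to a factor $1-\widetilde S/S$.
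- We determine the error floor for a fixed momentum coefficient close to one (Corollary V.4). For $\widetilde S\le S/2$, the noise factor $1+S/\widetilde S$ in the analysis of [1] is necessary.

## II. Related Works

**Drift correction and linear speedup.** Linear speedup is known for SCAFFOLD [2], [5] and for stochastic gradient tracking [6], where successive gradient differences telescope. FedMuon [4] obtains it for Muon by tracking momenta, with every sampled client uploading its control variate. Zhang et al. [7] give a noisy quadratic on which orthogonalizing local gradients before averaging yields no speedup. Our obstruction occurs with tracking in place and survives all tunings.

**Lower bounds.** The oracle bound of Arjevani et al. [8] depends only on the number of stochastic gradients, here about $SKT$. Our round complexity is larger by the factor $S/S_{\rm eff}=\Theta(1+n(S-\widetilde S)/\widetilde S)$. Closest in method, Tao et al. [9] prove fixed-dimensional lower bounds for single-machine Muon under every constant tuning. They treat weak and strong momentum separately, use gradients that cancel in the momentum, and lift vector instances to matrices. Our proof shares that outline, but needs different instances to handle trackers, client sampling, and local steps.

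**Proof ingredients.** Biasing a sign with rare large noise is a standard device [10], [1]. The descent inequality for normalized momentum follows [11]. Our noise decomposition refines the joint momentum–tracker recursion of [1], which bounds two correlated contributions separately. One instance imitates the running state of a particle in a tilted periodic potential [12, Ch. 11].

## III. Background and Preliminaries

**System model.** The goal is to minimize $f=n^{-1}\sum_if_i$ over $\mathbb R^{d_1\times d_2}$, where $d_1d_2\ge2$ and $r=\min(d_1,d_2)$. Round $t$ draws a uniform training set $\mathcal S^t$ of size $S$ and a uniform refresh set $\widetilde{\mathcal S}^t\subseteq\mathcal S^t$ of size $\widetilde S\ge1$.

**Client directions.** Let $\mathcal P(M)=UV^\top$ for the compact singular value decomposition $M=U\Sigma V^\top$, with $\mathcal P(0)=0$. This is exact Muon. For $r=1$ it is the normalization $N(m)=m/\|m\|_2$.

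**FA-GC [1].** Start from $x^0=0$ and zero momenta $m_i$, and let each tracker $y_i^0$ be a stochastic gradient at $x^0$. Write $y^t=n^{-1}\sum_iy_i^t$. Each training client sets $x_i^{t,1}=x^t$ and, for $k=1,\dots,K$, computes
$$
\begin{aligned}
g_i^{t,k}&=\nabla f_i(x_i^{t,k})+\zeta_i^{t,k},\\
m_i&\leftarrow(1-a)m_i+a\,(g_i^{t,k}+y^t-y_i^t),\\
x_i^{t,k+1}&=x_i^{t,k}-\eta_\ell\,\mathcal P(m_i).
\end{aligned}
$$
Refreshing clients store $y_i^{t+1}=K^{-1}\sum_kg_i^{t,k}$. The other trackers and all momenta persist. The server sets $x^{t+1}=x^t+\frac{\eta_g}{S}\sum_{i\in\mathcal S^t}(x_i^{t,K+1}-x^t)$.

A *tuning* is a choice of $a=1-\beta_1\in(0,1]$ and $\eta_\ell,\eta_g>0$. It may depend on $T$ and on all problem parameters. We write
$$
s=\frac Sn,\quad \tilde s=\frac{\widetilde S}n,\quad \rho=\frac{\widetilde S}S,\quad \kappa=1-\rho,\quad h=1-(1-a)^K,\quad \alpha=K\eta_\ell\eta_g .
$$

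## IV. Training Without Refreshing

### A. Motivation and Challenges

**Why Full Refresh Cancels Noise.** Take $K=1$ and follow one noise sample informally. It enters its client's momentum with weight $a$. If the client refreshes, the sample is stored in $y_i$ and subtracted at the next participation. What remains is the share $a/n$ that every client receives through $y$.

**Why Selective Tracking Does Not.** Let $R$ indicate that the sample is stored. A stored sample is subtracted $D$ times, where $D\ge1$ is geometric with mean $1/\rho$. Apart from the shared part, its net weight is about $a(1-RD)$. The multiplier $1-RD$ has mean zero and variance $2\kappa/\rho$. Thus cancellation holds only on average, and the residue does not shrink with $n$.

### B. Private and Shared Noise

The momentum is linear in the samples. Write $m_i=\mu_i+e_i$, where $\mu_i$ is built from the exact gradients at the queried points and $e_i$ from the noises. Let $\omega_i^t$ be the noise part of $y_i^t$, let $\bar\omega^t=n^{-1}\sum_j\omega_j^t$, and let $\bar\zeta_i^t=K^{-1}\sum_k\zeta_i^{t,k}$. Let $I_i^t$ and $\widetilde I_i^t$ indicate training and refreshing.

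At the start of round $t$, client $i$ gives round $u<t$ the weight $w_u=hI_i^u\prod_{u<u'<t}(1-hI_i^{u'})$. Define its *private* and *shared* noise by
$$
z_i^t=\sum_{u<t}w_u\Big(1-\frac{\widetilde I_i^u}{\rho}\Big)(\bar\zeta_i^u-\omega_i^u),\qquad q_i^t=\sum_{u<t}w_u\bar\omega^u .
$$
Under full refresh, $z_i^t=0$.

## V. Convergence Analysis

**Norms.** Steps are measured in the spectral norm and gradients in the nuclear norm $\|\cdot\|_*$. Both are Euclidean when $r=1$. The criterion is that of [1],
$$\mathcal G_T=\frac1T\sum_{t<T}\mathbb E\|\nabla f(x^t)\|_* .$$

**Assumption V.1 (Smoothness, noise, and sampling).** For all $i,x,x'$, we have $\|\nabla f_i(x)-\nabla f_i(x')\|_*\le L\|x-x'\|_{\rm sp}$, and $f(0)-\inf f\le\Delta$. Given the past, each noise has mean zero and mean squared Frobenius norm at most $\sigma^2$. This includes the initial noises. Noises at the same step are conditionally independent across clients. Each round's sets are independent of earlier rounds. Given the past and $\mathcal S^t$, the refresh set is independent of that round's gradients.

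An *instance* consists of objectives and noise satisfying this assumption. It also satisfies the assumptions of [1] for normalization and Muon. An instance is *simple* if all $f_i$ are equal and all noises are i.i.d., with a law that does not depend on the query point. Put
$$
\Gamma=\frac1{n\rho}+\frac\kappa\rho,\qquad S_{\rm eff}=\frac s\Gamma=\frac{\widetilde S}{1+n\kappa},\qquad
\varepsilon_T=\Big(\frac{rL\Delta\sigma^2}{S_{\rm eff}KT}\Big)^{1/4}.
$$
The letters $c,C$ denote universal positive constants. In formal statements and proofs, $O,\Omega,\Theta,o$ may depend on the *fixed parameters* $n,S,\widetilde S,K,r,L,\Delta,\sigma$, but not on the tuning, the instance, or the round.

**Lemma V.2 (Momentum noise, proof in Appendix D-A).** *Given $i\in\mathcal S^t$, at every local step of round $t$ the remainder $e_i-z_i^t-q_i^t$ has $L^2$ norm $O(a)$. Moreover,*
$$
\mathbb E\|z_i^t\|_F^2\le\frac{2a\sigma^2\kappa}{\rho}+O(a^2),\qquad
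\mathbb E\|q_i^t\|_F^2\le\frac{3a\sigma^2}{n\rho}+O(a^2).
$$
*In particular, $\mathbb E\|e_i\|_F\le\sigma\sqrt{5a\Gamma}+O(a)$.*

**Theorem V.3 (proof in Appendix C).** *Fix $1\le\widetilde S\le S\le n$, $K\ge1$, and $L,\Delta,\sigma>0$. For all sufficiently large $T$:*

*(i) Some tuning has $\mathcal G_T\le8\varepsilon_T$ on every instance.*

*(ii) Every tuning has $\mathcal G_T\ge c\,\varepsilon_T$ on some instance.*

*(iii) Every tuning has $\mathcal G_T\ge c\,\kappa\,\varepsilon_T$ on some simple instance.*

*Parts (ii) and (iii) also hold for the finite-step Muon of [1], with any number of Newton–Schulz iterations.*

**What the Theorem Says.** Up to universal constants, reaching a small accuracy $\varepsilon$ takes
$$
\frac{rL\Delta\sigma^2}{\widetilde SK\varepsilon^4}\Big(1+n\,\frac{S-\widetilde S}{S}\Big)\quad\text{rounds.}
$$
For fixed $\widetilde S$, this expression increases with $S$. In the worst case it is therefore better to leave the non-refreshing clients out.

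| Refresh count ($S\ge2$) | Order of $S_{\rm eff}$ | Order of slowdown relative to full refresh |
|---|---|---|
| $\widetilde S=S$ | $S$ | $1$ |
| $\widetilde S=S-1$ | $S^2/n$ | $n/S$ |
| $\widetilde S=S/2$ | $S/n$ | $n$ |
| $\widetilde S=1$ | $1/n$ | $nS$ |

A round sends $3S+\widetilde S$ vectors, so selective tracking saves less than a quarter of the messages per round. The last column therefore also gives the increase in total communication.

**Corollary V.4 (Fixed first-moment coefficient, proof in Appendix C).** *Let $\mathcal R_T(a)$ be the infimum over step sizes of the worst-case $\mathcal G_T$. For every sufficiently small fixed $a$,*
$$
c\,\sigma\sqrt{ra\Gamma}\le\liminf_T\mathcal R_T(a)\le\limsup_T\mathcal R_T(a)\le5\sigma\sqrt{ra\Gamma}.
$$

For $\widetilde S\le S/2$, $\Gamma$ has order $S/\widetilde S$. The floor of order $\sigma\sqrt{ra(1+S/\widetilde S)}$ obtained in the appendix of [1] is then tight.

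**Scope of the Guarantees.** The threshold on $T$ depends on the fixed parameters. The constant $c$ is small and not optimized, so the table describes scaling and does not predict ratios at moderate $n$. The lower bounds concern constant tunings and the averaged criterion $\mathcal G_T$. Several instances use rare large noise. One instance in (ii) lets the noise level depend on the client's past, as [1] permits, while (iii) does not. Adam is not covered, so the results do not contradict the Adam experiments in [1].

### A. Proof Sketch

Take $r=1$.

**Step 1: Short memory causes bias.** We choose noise that moves the median of $e_i$ by order $\sigma\sqrt{a\Gamma}$. Most local steps then point uphill on a slope of that size.

**Step 2: Long memory costs time.** If $a\le A$, every pair of step sizes has error at least of order $\sqrt{L\Delta/(sKAT)}$. Small steps do not finish descending a slope. Large steps cannot stay near a minimizer. Intermediate steps coast over periodic bumps without stopping.

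**Step 3: Closing the argument.** The two bounds meet at $A=\varepsilon_T^2/(\sigma^2\Gamma)$. Lemma V.2 shows that this choice of $a$ attains the rate.

## VI. Conclusion and Future Works

For normalization and Muon, the guarantee of FA-GC can be improved to linear speedup precisely when the number of skipped refreshes satisfies $n(S-\widetilde S)\lesssim\widetilde S$. Beyond that point, no tuning compensates for the lost noise cancellation. Open questions include the corresponding rate for Adam, time-varying tunings, and the exact dependence on $\kappa$ for simple instances as $\kappa\to0$.

---

# Supplemental Appendix

## Appendix A. Proof Roadmap and Setup

Appendix B states the core lemmas, Appendix C deduces the main results, and Appendix D proves the lemmas.

We use two consequences of Assumption V.1.

- **(P1)** Conditional on all client sets, distinct noises are orthogonal in $L^2$ and have second moment at most $\sigma^2$. This holds because later sets are drawn independently of them.
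- **(P2)** Given the past, $\mathcal S^t$, and the gradients of round $t$, a training client refreshes with probability $\rho$.

A scalar instance is embedded in $\mathbb R^2$ along the first coordinate. There, $N(m)=\operatorname{sign}(m)$.

## Appendix B. Core Lemmas

Both lemmas concern normalization on $\mathbb R^2$.

**Lemma B.1 (Noise floor, proof in Appendix D-B).** *There are $a_0,M_0>0$, depending only on the fixed parameters, such that every tuning with $aT\ge M_0$ satisfies the following.*

*(a) If $a\le a_0$, some instance has $\mathcal G_T\ge c\sigma\sqrt{a\Gamma}$, and some simple instance has $\mathcal G_T\ge c\kappa^2\sigma\sqrt{a\Gamma}$.*

*(b) If $a>a_0$, some simple instance has $\mathcal G_T=\Omega(1)$.*

**Lemma B.2 (Cost of long memory, proof in Appendix D-C).** *Let $A$ be a fixed positive multiple of $T^{-1/2}$, and put $G=\frac1{30}\sqrt{L\Delta/(sKAT)}$. For large $T$, every tuning with $a\le A$ has $\mathcal G_T\ge G/4$ on some simple instance.*

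## Appendix C. Proofs of the Main Convergence Results

*Proof of Theorem V.3.*

**Step 1: Upper bound.** Take $\eta_g=1$. Local and server models then move by at most $\alpha$ per round. The age of a tracker has mean at most $1/\tilde s$ and is independent of the current training set. Hence a noise-free corrected input differs from $\nabla f(x^t)$ by $O(\alpha)$ in expected nuclear norm.

At round starts, $E^t=\mathbb E\|\mu_i-\nabla f(x^t)\|_*$ therefore satisfies
$$E^{t+1}\le(1-sh)E^t+sh\,O(\alpha)+L\alpha,\qquad E^0\le\sqrt{2L\Delta}.$$
So $E^t\le(1-sh)^tE^0+L\alpha/(sh)+O(\alpha)$. The same bound holds at the local steps of a training client.

Duality gives $\langle g,\mathcal P(m)\rangle\ge\|m\|_*-\|m-g\|_*\ge\|g\|_*-2\|m-g\|_*$. Insert this into the smoothness inequality and sum over rounds. With $\|e_i\|_*\le\sqrt r\|e_i\|_F$ and Lemma V.2,
$$
\mathcal G_T\le\frac{\Delta}{\alpha T}+\frac{2L\alpha}{sh}+2\sigma\sqrt{5ra\Gamma}+O\Big(\alpha+a+\frac1{aT}\Big).\tag{1}
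$$
Choose $a=\varepsilon_T^2/(r\sigma^2\Gamma)$ and $\alpha=\Delta/(\varepsilon_TT)$. Then $L\alpha/(sKa)=\varepsilon_T$ and $h/(Ka)\to1$. The right side of (1) is $(3+2\sqrt5+o(1))\varepsilon_T$, which proves (i).

**Step 2: Lower bounds in $\mathbb R^2$.** Let $A=\varepsilon_T^2/(\sigma^2\Gamma)$, so that $L\Delta/(sKAT)=\varepsilon_T^2$. If $a\le A$, Lemma B.2 gives $\mathcal G_T\ge\varepsilon_T/120$. If $a>A$, then $aT\ge M_0$ for large $T$, and Lemma B.1 gives $\mathcal G_T\ge c\varepsilon_T$. This proves (ii).

For (iii), assume $\kappa>0$ and use the threshold $A/\kappa^2$. Both lemmas then give $c\kappa\varepsilon_T$ on simple instances.

**Step 3: Matrices.** If $r\ge2$, let $r'=2\lfloor r/2\rfloor$. Let $E_1$ be the $r'\times r'$ identity and $E_2$ the block-diagonal matrix of $r'/2$ rotations by $90^\circ$, both padded with zeros. If $r=1$, take two coordinate vectors and $r'=1$.

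The matrix $\Psi(m)=m_1E_1+m_2E_2$ has $r'$ singular values equal to $\|m\|_2$, and the rest are zero. Hence $\mathcal P(\Psi(m))=\Psi(N(m))$. The map $\pi(X)=(\langle E_l,X\rangle/r')_{l=1,2}$ satisfies $\pi(\Psi(m))=m$ and, by duality, $\|\pi(X)\|_2\le\|X\|_{\rm sp}$.

Take a planar instance with noise level $\sigma\sqrt{r'}$. Use the objective $f\circ\pi$, whose gradient is $\Psi(\nabla f)/r'$, and the noise $\Psi(\zeta)/r'$. This preserves $L$, $\Delta$, gradient norms, and simplicity, and the new noise level is $\sigma$. The matrix iterates are $\Psi(x^t)$. Since $r'\ge r/2$, (ii) and (iii) follow.

Finite-step Muon applies an odd matrix polynomial, positive on $(0,1]$, to $M/\|M\|_F$. On these instances it returns a fixed positive multiple of $\Psi(N(m))$, which only rescales $\eta_\ell$. ∎

*Proof of Corollary V.4.* For the upper bound, use (1) with $\alpha=T^{-1/2}$. For the lower bound, use Lemma B.1(a) and Step 3. ∎

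## Appendix D. Proofs of the Core Lemmas

### A. Proof of Lemma V.2: momentum noise

**Step 1: The remainder.** Condition on all sets. Every sample noise and tracker noise has $L^2$ norm at most $\sigma$, so $e_i$ has $L^2$ norm at most $3\sigma$. The steps within round $t$ change $e_i$ by at most $6h\sigma$ in $L^2$.

Within a round, the normalized weights $a(1-a)^{K-k}/h$ differ from $1/K$ by at most $a$. Since $\sum_uw_u\le1$, up to $O(a)$ in $L^2$ we have
$$e_i=v_i^t+q_i^t,\qquad v_i^t:=\sum_{u<t}w_u(\bar\zeta_i^u-\omega_i^u).\tag{2}$$
The refresh rule reads $\omega_i^{u+1}-\omega_i^u=\widetilde I_i^u(\bar\zeta_i^u-\omega_i^u)$. Therefore
$$v_i^t-z_i^t=\rho^{-1}\sum_{u<t}w_u(\omega_i^{u+1}-\omega_i^u).$$
The nonzero weights increase with $u$ and are at most $h$, and $\omega_i$ is constant between participations. Summation by parts bounds this difference by $2h\sigma/\rho=O(a)$ in $L^2$.

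**Step 2: Private noise.** Dropping the client index,
$$z^{t+1}=(1-hI^t)z^t+hI^t(1-\widetilde I^t/\rho)(\bar\zeta^t-\omega^t).\tag{3}$$
By (P2), for a training client the factor $1-\widetilde I^t/\rho$ has conditional mean zero and variance $\kappa/\rho$. By (P1), $\mathbb E\|\omega^t\|_F^2\le\sigma^2/K+(1-\tilde s)^t\sigma^2$. Hence
$$\mathbb E\|z^{t+1}\|_F^2\le(1-sh)\mathbb E\|z^t\|_F^2+\frac{sh^2\kappa\sigma^2}\rho\Big(\frac2K+(1-\tilde s)^t\Big).$$
Unrolling and using $h\le Ka$ gives the first bound.

**Step 3: Shared noise.** Let $u\le u'$. Given the sets, $\omega_j^u$ and $\omega_l^{u'}$ are orthogonal unless $j=l$ and client $j$ does not refresh in rounds $u,\dots,u'-1$. Call this event $F_j^{u,u'}$. For $u<u'$, the bound $w_u\le hI_i^u$ and independence across rounds give
$$\mathbb E\big[w_uw_{u'}\mathbf 1_{F_j^{u,u'}}\big]\le sh(1-\tilde s)^{u'-u-1}\,\mathbb Ew_{u'} .$$
These terms sum to at most $h/\rho$, and $\sum_uw_u^2\le h$. Refreshed trackers thus contribute at most $\frac{\sigma^2}{nK}(h+2h/\rho)\le3a\sigma^2/(n\rho)$. Each initial tracker lasts a geometric number of rounds, so the initial trackers contribute $O(h^2)$.

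The last claim of the lemma follows from the Cauchy–Schwarz inequality. ∎

### B. Proof of Lemma B.1: noise floor

All instances here are scalar, and the noise does not depend on the objective. The notation $o(1)$ refers to $a\to0$ and $aT\to\infty$.

**Step 1: From a biased sign to a large gradient.** Let $0<G\le\sqrt{L\Delta}$. Let $F_t$ be the fraction of the $SKt$ local steps before round $t$ at which $e_i<-2G$. We claim that, for a suitable common objective,
$$\mathbb EF_t\ge\tfrac12+\delta\ \text{ for all }t\ge T/2\quad\Longrightarrow\quad\mathcal G_T\ge\delta G/2.\tag{4}$$
Take $f'(x)=\min\{G,(G+Lx)^+\}$, whose initial gap is $G^2/(2L)$. Since $0\le f'\le G$, we always have $\mu_i\le2G$. Thus $e_i<-2G$ forces $m_i<0$, and $x^t\ge\alpha t(2F_t-1)$. It follows that $\mathbb P(x^t\ge0)\ge\mathbb E(2F_t-1)\ge2\delta$. On this event $f'(x^t)=G$, which proves (4).

**Step 2: The term $1/(n\rho)$ and large $a$.** Take $\zeta=b(B/p-1)$, with independent $B\sim\mathrm{Bernoulli}(p)$ and $b=\sigma\sqrt p$. Consider a client's $J$th local step overall, taken in round $t$. Dropping the nonpositive contribution of the $B$'s through $-y_i$ gives
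$$e_i\le-b\big(1-(1-a)^J\big)+bX,\qquad X=p^{-1}\sum_\beta\gamma_\beta B_\beta .$$
Here $\beta$ runs over the appearances of samples, either directly or through $y$. The coefficients $\gamma_\beta\ge0$ depend only on the sets.

We bound $\mathbb E\sum_\beta\sqrt{\gamma_\beta}$. Direct appearances contribute at most $\sum_{j\ge0}\sqrt{a(1-a)^j}\le2/\sqrt a$. Initial trackers contribute at most $\sqrt n$.

A tracker created in round $u$ has $K$ samples, each with coefficient $U/(nK)$, where $U$ is the total weight of the rounds in which it is in force. With $\chi=\min\{sh,\tilde s/2\}$,
$$
\mathbb EU\le\sum_{u<u'<t}(1-\tilde s)^{u'-u-1}sh(1-sh)^{t-1-u'}+h(1-\tilde s)^{t-u-1}\le\frac{3h}\rho(1-\chi)^{t-u-1}.
$$
Each round creates $\widetilde S$ trackers. Jensen's inequality now gives
$$\mathbb E\sum_\beta\sqrt{\gamma_\beta}\le Q:=\frac2{\sqrt a}+\sqrt n+\frac{2\widetilde SK}{\chi}\sqrt{\frac{3h}{n\rho K}}.$$

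Choose $p=(16Q)^{-2}$. Subadditivity of the square root gives $\mathbb P(X\ge\frac14)\le2\mathbb E\sqrt X\le2Q\sqrt p=\frac18$. Also $\mathbb P((1-a)^J>\frac12)\le2(1-sh)^t$. If $shT\ge32$, the average of this bound over the first $T/2$ or more rounds is at most $\frac18$. Outside these two events, $e_i<-b/4$. So (4) applies with $\delta=\frac14$ and $G=\min\{b/8,\sqrt{L\Delta}\}$.

For any $a_0>0$, $Q$ is bounded on $[a_0,1]$, which proves (b). For small $a$ we have $Q\le6\sqrt{n\rho/a}$, because $n\rho\ge1$. Hence a simple instance has
$$\mathcal G_T\ge c\sigma\sqrt{a/(n\rho)}.$$
Since $\Gamma=(1+n\kappa)/(n\rho)$, this proves the first claim of (a) when $n\kappa\le C$, and the second when $n\kappa^4\le C$.

In the remaining cases $\Gamma\le2\kappa/\rho$. Put $\nu=\sigma\sqrt{a\kappa/\rho}$. It suffices to obtain the floors $c\nu$ and $c\kappa^2\nu$, respectively.

**Step 3: The private floor when $n\kappa>C$.** Let $\theta=2^{-9}$, and for each client put $\xi^t=z_i^t/\nu$. At the start of round $t$, the client is switched *off* if $\xi^t\le-2\theta$ and *on* if $\xi^t>-\theta$. Otherwise its mode is unchanged. Its noises are independent fair signs times $\sigma$ when it is on, and zero when it is off. Initial noises are zero. We show that the client is usually off.

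Fix $\phi:\mathbb R\to[0,1]$ with two bounded continuous derivatives such that:

- $\phi=0$ on $(-\infty,-4\theta]$;
- $\phi\ge\frac12$ and $\phi'\le0$ on $[-3\theta,\infty)$;
- $\phi'\le-\frac14$ on $[-2\theta,1]$.

Let $\Phi(x)=\int_0^x\phi$. The noise is bounded, so by (3), $\xi$ changes by $O(\sqrt a)$ per round on every outcome. Also $\mathbb E(\xi^t)^2=O(1)$ by Lemma V.2. Taylor's formula gives
$$
\frac{\mathbb E\Phi(\xi^{t+1})-\mathbb E\Phi(\xi^t)}{sh}=-\mathbb E[\xi^t\phi(\xi^t)]+\tfrac12\mathbb E[V^t\phi'(\xi^t)]+O(\sqrt a),\tag{5}
$$
where $V^t=\frac h{Ka}\big(\mathbf 1_{\rm on}+K(\omega_i^t)^2/\sigma^2\big)$.

The product $V^t\phi'(\xi^t)$ can be positive only if $\xi^t<-3\theta$ and $\omega_i^t\ne0$. In that case the last refresh occurred while the client was on, when $\xi>-2\theta$. That was $\Omega(a^{-1/2})$ rounds earlier, so this event has probability $o(1)$.

Next, $-\xi\phi(\xi)\le4\theta-\frac12\mathbf 1_{\xi>1}$, and a client that is on has $\xi>-2\theta$. The right side of (5) is therefore at most $4\theta-\frac18\mathbb P(\text{on})+o(1)$. Averaged over the first $t\ge T/2$ rounds, the left side telescopes to $O(1/(aT))$. Hence the average probability of being on is at most $32\theta+o(1)=\frac1{16}+o(1)$.

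A client that is off has $z_i^t\le-\theta\nu$, and its mode is independent of $\mathcal S^t$. By Lemma V.2 and Chebyshev's inequality, at each local step
$$\mathbb P\big(|e_i-z_i^t|\ge\theta\nu/2\big)\le\frac{12}{\theta^2n\kappa}+o(1)\le\frac1{16}+o(1)$$
if $C$ is large enough. Thus (4) applies with $G=\theta\nu/4$ and $\delta=\frac14$.

**Step 4: A simple instance when $n\kappa^4>C$.** Put $\lambda=\max\{1,10^{-3}/\rho\}$ and $p=\lambda a/\kappa$. Take i.i.d. noise
$$\zeta=-\frac{\sigma}{\sqrt{2p}}(BZ-p),$$
with independent $B\sim\mathrm{Bernoulli}(p)$ and $Z\sim\mathrm{Exp}(1)$. It has mean zero and variance at most $\sigma^2$. The constant part cancels in $v_i^t$ from (2), so $v_i^t=-\sigma\sqrt{a\kappa/(2\lambda)}\,Y_a$, where $Y_a$ is a linear combination of the variables $BZ$.

Number the client's earlier participations backward by $j=0,1,\dots$. Let $R_j$ be their refresh indicators, which are i.i.d. $\mathrm{Bernoulli}(\rho)$. Let $D_j$ count the later participations up to and including the next refresh. A sample from participation $j$ has coefficient
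$$\frac h{Ka}(1-h)^j\Big(1-R_j\sum_{l=1}^{\min(D_j,j)}(1-h)^{-l}\Big)$$
in $Y_a$. The initial sample has $B=0$ with probability $1-o(1)$.

Let $a\to0$ and $at\to\infty$, and fix $M$. The terms with $hj>M$ have total $L^1$ norm $O(\exp(-M))$. On $[0,M]$, the positions $hj$ of samples with $B=1$ converge to a Poisson process of rate $\lambda/\kappa$, independently of the refresh indicators. With probability $1-o(1)$, their indices are more than $a^{-1/2}$ from each other and from zero, and each has $D_j<a^{-1/2}$. Their pairs $(R_j,D_j)$ are therefore asymptotically independent. Letting $M\to\infty$ yields
$$Y_a\Rightarrow Y=\sum_l\exp(-\tau_l)\,Z_l\,(1-R_lD_l).$$
Here $(\tau_l)$ is a Poisson process of rate $\lambda/\kappa$ on $(0,\infty)$, all marks are independent, and $\mathbb P(D_l=m)=\rho\kappa^{m-1}$ for $m\ge1$.

For a Poisson process of rate $\lambda'$, the sum $\sum_l\exp(-\tau_l)Z_l$ has Laplace transform
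$$\exp\Big(-\lambda'\int_0^\infty\frac{x\,d\tau}{x+\exp(\tau)}\Big)=(1+x)^{-\lambda'}.$$
This is the classical gamma law of shot noise. The mark $1$ has rate $\lambda$, and the mark $-m$ has rate $\lambda\rho\,\mathbb P(D=m)$. Hence $Y=Y_+-Y_-$ with independent nonnegative parts, where $Y_+\sim\mathrm{Gamma}(\lambda)$ and, by Jensen's inequality,
$$\mathbb E\exp(-xY_-)=\exp\big(-\lambda\rho\,\mathbb E\log(1+xD)\big)\ge(1+x/\rho)^{-\lambda\rho}.$$

If $\rho\ge10^{-3}$, then $Y_+$ is exponential. The concave function $\rho\log(1+1/\rho)$ lies below its tangent at $1$, so it is at most $\log2-\kappa/6$. Therefore
$$\mathbb P(Y>\kappa/12)=\exp(-\kappa/12)\,\mathbb E\exp(-Y_-)\ge\tfrac12\exp(\kappa/12)\ge\tfrac12+\tfrac\kappa{24}.$$

If $\rho<10^{-3}$, a Chernoff bound gives $\mathbb P(Y_+\le\lambda/16)\le(\exp(15/16)/16)^\lambda<0.17$. Also
$$\mathbb P(Y_-\ge\lambda/32)\le2\big(1-\mathbb E\exp(-32Y_-/\lambda)\big)\le2\cdot10^{-3}\log32001<0.03 .$$
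So $\mathbb P(Y>\lambda/32)\ge0.8$.

In both cases, with $b=\kappa\nu/1500$, we obtain $\liminf\mathbb P(v_i^t<-b)\ge\frac12+\frac\kappa{24}$. By (2) and Lemma V.2,
$$\mathbb P\big(|e_i-v_i^t|\ge b/2\big)\le\frac{12\cdot1500^2}{n\kappa^3}+o(1)\le\frac\kappa{100}+o(1)$$
if $C$ is large enough. Rounds with bounded $at$ form a vanishing fraction of the run. Thus (4) applies with $G=b/4$ and $\delta=\kappa/48$, giving $\mathcal G_T\ge c\kappa^2\nu$. ∎

### C. Proof of Lemma B.2: cost of long memory

Here $G=\Theta(T^{-1/4})$ and $a=O(T^{-1/2})$. Three cases cover all step sizes.

**Case 1: $\alpha\le\Delta/(4GT)$.** Use no noise and $f'(x)=\min\{G,(G+L(x+\alpha T))^+\}$. The initial gap is $G\alpha T+G^2/(2L)\le\Delta$. Since $|x^t|\le\alpha T$, we get $\mathcal G_T=G$.

**Case 2: $\alpha a\ge T^{-9/8}$.** Use the Huber function on $\mathbb R^2$, whose gradient is the projection of $Lx$ onto the ball of radius $G$. Use Gaussian noise with covariance $\sigma^2I/2$. Fix $t\ge H:=\lceil T^{15/32}\rceil$, and call rounds $t-H,\dots,t-1$ the block.

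*Step 1: Two shifted runs.* The iterate $x^t$ is a deterministic function of the sets and the sampled vectors. For $l=1,2$, let $x^{t,l}$ be the value of that function after adding $G\mathbf e_l$ to every sample in the block, where $\mathbf e_l$ is a coordinate vector.

Given the sets and earlier shifted samples, a shifted sample is Gaussian. Its mean is within $3G$ of the mean that a true run with that history would use. By the chain rule, the Kullback–Leibler divergence between the two laws is at most $9SKHG^2/\sigma^2=o(1)$. By Pinsker's inequality, the laws of $x^{t,l}$ and $x^t$ differ by $o(1)$ in total variation.

*Step 2: The runs separate.* The shift of a corrected input lies between $(G/n)\mathbf e_l$ and $2G\mathbf e_l$. Indeed, if the client's own tracker is shifted, then $y$ is shifted by at least $G/n$. At a client's $j$th step in the block, its momentum $m$ thus becomes $m+\upsilon\mathbf e_l$, where $\upsilon$ does not depend on $l$ and
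$$(G/n)\big(1-(1-a)^j\big)\le\upsilon\le2G .$$

For nonzero $m,m'$ at angle $\vartheta$,
$$\langle N(m')-N(m),m'-m\rangle=(\|m'\|+\|m\|)(1-\cos\vartheta)\ge\tfrac12\|m'\|\sin^2\vartheta .$$
For $m'=m+\upsilon\mathbf e_l$ we have $\sin\vartheta=\upsilon|m_{3-l}|/(\|m'\|\|m\|)$. Summing over $l$ gives
$$\sum_{l=1}^2\langle\mathbf e_l,N(m+\upsilon\mathbf e_l)-N(m)\rangle\ge\frac{\upsilon}{2(\|m\|+\upsilon)}.\tag{6}$$
If one of the vectors vanishes, the left side is at least $1$, so (6) still holds.

At least half of the $SKH$ steps in the block have $j\ge SKH/(2n)$. Since $aH=o(1)$, these have $\upsilon=\Omega(aHG)$. Also $\|\mu_i\|\le3G$, and $\mathbb E\|e_i\|=O(G)$ by Lemma V.2. By Markov's inequality, with probability at least $0.99$, three quarters of the steps have $\|m\|=O(G)$. On that event a quarter of the steps have both properties, and (6) gives
$$\sum_{l=1}^2\langle\mathbf e_l,x^t-x^{t,l}\rangle=\Omega(\alpha aH^2)=\Omega(T^{-3/16})>4G/L .$$
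Then one of $x^t,x^{t,1},x^{t,2}$ lies outside the ball of radius $G/L$. By Step 1, $3\,\mathbb P(\|x^t\|>G/L)\ge0.99-o(1)$. The gradient has norm $G$ outside this ball, so $\mathcal G_T\ge G/4$.

**Case 3: $\alpha>\Delta/(4GT)$ and $\alpha a<T^{-9/8}$.**

*Step 1: The instance.* Put
$$
\tau_1=\frac{\Delta}{4\alpha T}<G,\quad p=\frac1{10(n+SKT)},\quad\tau_2=\sigma\sqrt p,\quad t_0=\Big\lfloor\frac T{8K}\Big\rfloor,\quad P=\max\Big\{3,\Big\lceil\frac{4\pi G}{L\alpha}\Big\rceil\Big\}.
$$
Then $P=O(\sqrt T)$. Define
$$W_0=\bigcup_{k=0}^{K-1}[k\eta_\ell,\,k\eta_\ell+\alpha t_0],\qquad W=W_0\cup[0,2\alpha T].$$
Call a cell $[jP\alpha,(j+1)P\alpha]\subseteq[0,\alpha T]$, with $j$ an integer, *active* if it is disjoint from $W_0$. Let
$$
f'(x)=-\Big(\tau_1-\frac L2\operatorname{dist}(x,W)\Big)^++G\sin\Big(\frac{2\pi x}{P\alpha}\Big)\mathbf 1\{x\text{ lies in an active cell}\}.
$$
Each term is $L/2$-Lipschitz. The second has a nonnegative integral over every $[0,x]$, and $f'\le0$ for $x<0$. So the initial gap is at most
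$$\tau_1|W|+2(K+1)\tau_1^2/L\le\tfrac{17}{32}\Delta+o(1)\le\Delta .$$
Use the noise $\tau_2(B/p-1)$ with $B\sim\mathrm{Bernoulli}(p)$. With probability at least $0.9$, every noise in the run equals $-\tau_2$.

*Step 2: An ideal run.* Drive the momentum and tracker recursions by the deterministic samples
$$g^{t,k}=f'(t\alpha+k\eta_\ell)-\tau_2,\qquad k=0,\dots,K-1,$$
with initial trackers $f'(0)-\tau_2$. Suppose that all noises equal $-\tau_2$ and that every momentum used in the ideal run is negative. Then induction shows that the true run coincides with the ideal run, and $x^t=t\alpha$.

Before round $t_0$, all ideal samples equal $-\tau_1-\tau_2$. The corrections vanish there, so the momenta are negative. We show that they stay negative with probability $1-o(1)$.

*Step 3: Sums of inputs.* Let $K_1\ge1$ count the indices $k$ with $k\eta_\ell\le\alpha T$, and put $\tau=\frac12(\tau_2+K_1\tau_1/K)$. For such $k$, the first term of $f'$ equals $-\tau_1$ in all rounds, and the sine values sum to zero over each complete cell. For the other $k$, the queried values of $f'$ are nonpositive. Over any window of $l$ consecutive rounds, therefore,
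$$\sum_t\sum_kg^{t,k}\le-2K\tau l+2K_1GP.\tag{7}$$

Fix a client, and let $\gamma^t=y^t-y_i^t$. All clients refreshed in a round store the same deterministic value, so $\gamma^{t+1}$ has conditional mean $(1-\tilde s)\gamma^t$. Since $\tilde s/\rho=s$, the variables
$$
M^t=I_i^t\sum_k(g^{t,k}+\gamma^t+\tau)+\frac K\rho(\gamma^{t+1}-\gamma^t)-s\sum_k(g^{t,k}+\tau)
$$
are martingale differences. They are bounded by $O(G)$. By Azuma's inequality and a union bound, with probability $1-o(1)$ all their window sums, for all clients, are $O(G\sqrt{l\log T})$. With probability $1-o(1)$, every client has also taken at least $sKt_0/2$ steps before round $t_0$. Assume both events.

Let $\widehat g_1,\widehat g_2,\dots$ be a client's successive corrected inputs. Partial rounds and the telescoping term in $M^t$ contribute $O(G)$. By (7), every sum of consecutive terms $\widehat g_j+\tau$ is at most
$$
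\max_{l\ge0}\big\{-sK\tau l+O(G\sqrt{l\log T})\big\}+2sK_1GP+O(G)\le\Lambda,
$$
where, because $\tau=O(G)$, we can take
$$\Lambda=\frac{8\pi sK_1G^2}{L\alpha}+O\Big(\frac{G^2\log T}{\tau}\Big).$$

*Step 4: The momenta stay negative.* After $J$ steps,
$$m+\tau\big(1-(1-a)^J\big)=\sum_{j\le J}a(1-a)^{J-j}(\widehat g_j+\tau)\le a\Lambda .$$
The inequality holds because the sum is a nonnegative combination of suffix sums with total coefficient $a$. Since $1-(1-a)^J\ge aJ/(1+aJ)$, we have $m<0$ whenever $\Lambda(a+1/J)<\tau$.

From round $t_0$ on, $a+1/J\le a+O(1/T)\le2A$. Using $\tau\ge K_1\Delta/(8K\alpha T)$, the first term of $\Lambda$ contributes at most
$$\frac{128\pi\,sKATG^2}{L\Delta}=\frac{128\pi}{900}<\frac12$$
to $\Lambda(a+1/J)/\tau$.

For the second term, $\alpha a<T^{-9/8}$ gives $\tau_1=\Omega(aT^{1/8})$. Hence
$$\tau^2=\Omega(\tau_1\tau_2+\tau_2^2)=\Omega(aT^{-3/8}+T^{-1}),$$
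and $(a+1/J)/\tau^2=O(T^{3/8})$. The second term thus contributes $O(T^{-1/8}\log T)$. So all momenta are negative for large $T$.

*Step 5: The gradient along the path.* We have shown that $x^t=t\alpha$ for all $t<T$ with probability at least $0.9-o(1)$. On the $P$ server points of an active cell, excluding its right endpoint,
$$\sum_t|f'(t\alpha)|\ge\sum_tf'(t\alpha)\sin(2\pi t/P)=GP/2 .$$
Active cells cover at least $T-P-K(t_0+2P)\ge(\frac78-o(1))T$ rounds. Therefore $\mathcal G_T\ge(0.9\cdot\frac78\cdot\frac12-o(1))\,G\ge G/4$. ∎
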